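# Large deviations of maximum matchings under degree-preserving randomization of directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum matching (MM) of a directed network, which fixes its number of driver nodes, is usually compared with that of a randomly wired network with the same degrees. Here we ask how improbable a given discrepancy is. For the directed configuration model, with degree distributions that converge together with their finite means, we compute $\lim N^{-1}\ln \mathbb E\,e^{\lambda N_{\rm MM}}$ for every real $\lambda$, where $N_{\rm MM}$ is the MM size. This gives the exact exponential cost of every MM fraction above the typical one. Below the typical fraction it gives a bound that is exact except between the one-sided slopes at possible corners of the limit. Under degree symmetry, with leaves and an extensive core that is almost perfectly matched, a small deficit in the MM fraction is exponentially more probable than an equal surplus.

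## I. Introduction

A linear system on a directed network with $N$ vertices needs $\max\{1,N-N_{\rm MM}\}$ driver nodes [1]. Building on the leaf removal of Karp and Sipser [3], Zhao and Zhou [2] estimated the MM fraction of a random network as $w+\min\{n^+,n^-\}$. Here $w$ is the fraction of roots and $n^\pm$ are the sizes of the two sides of the core. They then measured the deviation $\Delta y$ of 24 real networks from this estimate, and found it clearly negative in 17 and clearly positive in one. This comparison raises two questions. What proportion of the wirings with given degrees has a given $\Delta y$? Is one sign of $\Delta y$ more likely than the other?

Rigorous work has concentrated on typical wirings. Bordenave, Lelarge and Salez [4] found the limiting MM fraction for general degrees. Beringer and Timár [5] proved concentration under randomization, with a martingale exponent that is not sharp. Glasgow, Kwan, Sah and Sawhney proved a central limit theorem for Erdős–Rényi graphs [6], and predicted a maximum of two Gaussians for the closely related bipartite rank [7]. The large deviation principle for neighborhoods of Bordenave and Caputo [8] leads to an optimization over laws of infinite trees. The cavity and replica treatments of large deviations [9,10] are not rigorous. We know of no earlier rigorous solution of the large deviation problem for MMs with general prescribed degrees.

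In this paper we determine the limiting cumulant generating function on the whole real line. The functional in our answer is of the kind produced by Rivoire's method [9]. Small MMs are described by two numbers, and large MMs by two probability laws on $[0,1]$. Our main new tool is an exact rule for cutting a bipartite graph into isolated vertices, which gives both upper bounds. The lower bounds adapt the interpolation method [11] and low-temperature belief propagation [4,12].

## II. Model

The bipartite representation of a network with $M$ arcs has $N$ out-vertices and $N$ in-vertices. A vertex of degree $k$ carries $k$ stubs, and the *randomized network* pairs out-stubs with in-stubs uniformly at random. We assume:

**(A)** The empirical out- and in-degree distributions converge to $P_\pm$, and $M/N\to c=\sum_k kP_\pm(k)\in(0,\infty)$.

For bounded degrees, our limit statements also hold for uniform simple directed graphs (Appendix A). In formulas about a finite network, $P_\pm$ and $c$ denote the empirical values.

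Put $Q_\pm(k)=kP_\pm(k)/c$, $g_\pm(x)=\sum_kP_\pm(k)x^k$ and $\hat g_\pm=g_\pm'/c$. The core percolation equations [2,13] are

$$
\begin{aligned}
\alpha^\pm&=\hat g_\pm(\beta^\mp),\qquad \beta^\pm=1-\hat g_\pm(1-\alpha^\mp),\\
n^\pm&=g_\pm(1-\alpha^\mp)-g_\pm(\beta^\mp)-c\alpha^\pm(1-\alpha^\mp-\beta^\mp),\\
w&=2-g_+(1-\alpha^-)-g_-(1-\alpha^+)-c\alpha^+\alpha^- .
\end{aligned}\tag{1}
$$

A *state* is a partial pairing with a weight in $[0,1]$ on each unpaired stub. We regard a paired edge as having weight 1, and an unpaired stub as a weighted edge to a new pendant vertex. Let $W$ denote the maximum weight of a matching.

We use Shapley's theorem [14]. In a bipartite graph $\Gamma$ with nonnegative edge weights, the marginal value $W(\Gamma)-W(\Gamma-i)$ of a vertex $i$ cannot increase when a vertex is added on the side of $i$. It cannot decrease when a vertex is added on the other side.

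## III. Theory

### A. The formulas

Let $\pi_\pm$ be probability laws on $[0,1]$. With independent samples $X_i\sim\pi$ and $X_\pm\sim\pi_\pm$, and an empty maximum equal to 0, define

$$Z_k(\pi)=\mathbb E\,e^{\lambda\max(X_1,\dots,X_k)},\qquad Z_e(\pi_+,\pi_-)=\mathbb E\,e^{\lambda(X_++X_--1)_+},$$

$$\Psi_\lambda(\pi_+,\pi_-)=\sum_\pm\sum_kP_\pm(k)\ln Z_k(\pi_\pm)-c\ln Z_e(\pi_+,\pi_-).\tag{2}$$

We call $(\pi_+,\pi_-)$ a *fixed point* if, for both signs and all test functions $\varphi$,

$$\int\varphi\,d\pi_\mp\ \propto\ \sum_k\frac{Q_\pm(k)}{Z_k(\pi_\pm)}\,\mathbb E\big[e^{\lambda Y}\varphi(1-Y)\big],\tag{3}$$

where $Y$ is the maximum of $k-1$ independent samples of $\pi_\pm$.

A pair is *binary* if both laws live on $\{0,1\}$. We write it as $(s,t)$, with $s=\pi_+(\{0\})$ and $t=\pi_-(\{1\})$. Put $z_k(s)=e^\lambda+(1-e^\lambda)s^k$. Then $Z_k(\pi_+)=z_k(s)$, $Z_k(\pi_-)=z_k(1-t)$ and $Z_e=1-t+tz_1(s)$.

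Let $D$ denote relative entropy, with a number standing for a Bernoulli law. For $\lambda<0$ set

$$
\begin{aligned}
\tau(s)&=\sum_kQ_+(k)\,s^{k-1}z_1(s)/z_k(s),\\
L(\tau)&=\min_{0\le t\le1}\Big[\sum_kP_-(k)\ln z_k(1-t)+cD(\tau\|t)\Big],\\
G(s)&=\sum_kP_+(k)\ln z_k(s)-c\,\tau(s)\ln z_1(s)+L(\tau(s)).
\end{aligned}\tag{4}
$$

**Theorem 1.** *Under (A), $\Lambda_N(\lambda)=N^{-1}\ln\mathbb E\,e^{\lambda N_{\rm MM}}$ converges for every real $\lambda$ to a limit $\Lambda(\lambda)$.*

*(i) For $\lambda<0$,*
$$\Lambda(\lambda)=\max_{0\le s\le1}G(s)=\max_{\text{binary fixed points}}\Psi_\lambda .$$
*Moreover, $\mathbb E\,e^{\lambda N_{\rm MM}}\le(M+1)^2e^{N\max G}$ for every finite degree sequence.*

*(ii) For $\lambda>0$,*
$$\Lambda(\lambda)=\min_{\pi_+}\max_{\pi_-}\Psi_\lambda(\pi_+,\pi_-)=\min_{\text{fixed points}}\Psi_\lambda .$$

Let $I(y)=\sup_\lambda[\lambda y-\Lambda(\lambda)]$ and $y_{\max}=1-\max\{P_+(0),P_-(0)\}$.

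**Theorem 2.** *Under (A), $\Lambda$ is differentiable at every $\lambda\ge0$. Put $y_0=\Lambda'(0)$. As $N\to\infty$ and then $\delta\to0$,*
$$N^{-1}\ln\mathbb P\big(|N_{\rm MM}/N-y|\le\delta\big)\to-I(y)\tag{5}$$
*for every $y$ in the closure of the set of values of $\Lambda'$. This includes all of $[y_0,y_{\max}]$. For every other $y$, the right side is an upper bound.*

We prove the lower bounds in Theorem 1 for bounded degrees. Appendix A removes this restriction and shows that the two maxima in (i) agree.

### B. Cutting the edges

For an unpaired out-stub $u$ at a vertex $i$, define its *reply* by
$$r(u)=1-\big[W(\text{state without }u)-W(\text{state without }i)\big].$$

**Lemma 1.** *Let $uv$ be a paired edge, with out-stub $u$, in a state of value $W$. There is $x'\in[0,1]$ with the following property. For every $x\in[0,1]$, cutting the edge and giving $u$ and $v$ the weights $x$ and $x'$ produces a state of value*
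$$W+(x+x'-1)_+$$
*in which $r(u)=x'$. If all existing weights are multiples of $1/J$ for an integer $J$, so is $x'$. Moreover, $x'$ is nonincreasing in the existing out-stub weights and nondecreasing in the existing in-stub weights.*

*Proof.* Let $i,j$ be the vertices of $u,v$, and let $W_0$ be the value with the edge removed. Write $W_0-p$, $W_0-q$ and $W_0-p-q+\ell$ for the values after also deleting $i$, deleting $j$, and deleting both. Shapley's theorem gives $0\le\ell\le p\le1$. We have $W=W_0+(1-p-q+\ell)_+$.

For arbitrary $x,x'$, the cut state has value
$$W_0+\max\{0,\;x-p,\;x'-q,\;x+x'-p-q+\ell\}=W_0+(x'-q)_++(x+r(u)-1)_+,$$
where
$$r(u)=1-p+(x'-q+\ell)_+-(x'-q)_+ .$$
Take $x'=1-p+\ell$ if $1-p-q+\ell\ge0$, and $x'=1-p$ otherwise. In both cases $r(u)=x'$ and $(x'-q)_+=(1-p-q+\ell)_+$, as required.

This $x'$ is the largest number with $r(u)\ge x'$. Raising the weight of a stub is equivalent to adding a second, heavier pendant edge. So by Shapley's theorem $r(u)$ has the stated monotonicity, and $x'$ inherits it. ∎

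The key point is that $x'$ does not depend on $x$. Fix an order $u_1,\dots,u_M$ of the out-stubs, and cut all edges in this order. Whatever out-weights $x_u$ we choose, Lemma 1 supplies in-weights $x'_v$ such that

$$N_{\rm MM}=\sum_{\text{vertices}}(\text{largest stub weight})-\sum_{\text{edges }uv}(x_u+x'_v-1)_+ .\tag{6}$$

**Lemma 2.** *Fix the vectors $x$ and $x'$, and let $M_a$ be the number of entries of $x'$ equal to $a$. At most $\prod_aM_a!$ pairings produce $x'$ from $x$.*

*Proof.* Start from the fully cut state and treat $u_M,\dots,u_1$ in turn. Join each to a uniformly chosen unpaired in-stub whose weight equals its current reply, and stop if there is none. By Lemma 1, each pairing that produces $x'$ is rebuilt with probability exactly $1/\prod_aM_a!$. These probabilities sum to at most 1. ∎

Now let $\pi$ be a law on $\{0,1/J,\dots,1\}$, and put $\kappa(x')=\sum_x\pi(x)e^{\lambda(x+x'-1)_+}$. At each cut, having found $x'$, draw $x$ with probability

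$$\pi(x)\,e^{\lambda(x+x'-1)_+}/\kappa(x').\tag{7}$$

When we multiply $e^{\lambda N_{\rm MM}}$ by the probabilities (7), the edge terms of Eq. (6) cancel. Let $\hat\rho$ be the empirical law of the in-weights. For each possible value $\rho$, Lemma 2 gives

$$\mathbb E\big[e^{\lambda N_{\rm MM}};\hat\rho=\rho\big]\le\prod_{\text{out-vertices }i}Z_{k_i}(\pi)\ \prod_a\kappa(a)^{-M\rho(a)}\ \mathbb E_\rho\,e^{\lambda\sum_{\text{in-vertices}}\max}.$$

Here $k_i$ is the degree of $i$, and $\mathbb E_\rho$ arranges the in-weights uniformly at random. Independent weights of any law $\pi'$ have empirical law $\rho$ with probability at least $(M+1)^{-J}e^{-MD(\rho\|\pi')}$. Therefore

$$
\begin{aligned}
\frac1N\ln\mathbb E\big[e^{\lambda N_{\rm MM}};\hat\rho=\rho\big]\le{}&\sum_kP_+(k)\ln Z_k(\pi)+\sum_kP_-(k)\ln Z_k(\pi')\\
&+cD(\rho\|\pi')-c\sum_a\rho(a)\ln\kappa(a)+\frac{J\ln(M+1)}N .
\end{aligned}\tag{8}
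$$

### C. Small matchings

Let $\lambda<0$. Put $b_0=0$ and

$$b_k(s)=\frac{ks^{k-1}z_1(s)}{z_k(s)}=k\Big[1-\frac{e^\lambda(1-s^{k-1})}{z_k(s)}\Big].\tag{9}$$

This function is nondecreasing and lies in $[0,k]$. Thus $\tau$ rises continuously from $Q_+(1)$ to 1. Since $b_k=d\ln z_k/d\ln z_1$, the function $\ln z_k$ is convex in $\ln z_1$.

*Upper bound.* Take $J=1$ and $\pi(\{0\})=s$. Rule (7) sets $x=0$ with probability $s$ if $x'=0$, and with probability $s/z_1(s)\ge s$ if $x'=1$. Both probabilities increase with $s$.

Run the cutting for all $s$ on the same pairing, using the same uniform random numbers. By Lemma 1 and induction over the cuts, the out-weights are nonincreasing in $s$ and the in-weights are nondecreasing in $s$. Hence the number $m(s)$ of in-weights equal to 1 is nondecreasing. Also $m(s)\ge MQ_+(1)$, because an out-vertex of degree one always replies 1.

For each integer $m\in[MQ_+(1),M]$, choose $s_m$ with $\tau(s_m)=m/M$. Then $m\mapsto m(s_m)$ is a nondecreasing map of a finite interval into itself, so it has a fixed point. Consequently

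$$\mathbb E\,e^{\lambda N_{\rm MM}}\le\sum_m\mathbb E\big[e^{\lambda N_{\rm MM}};\,m(s_m)=m\big]\le(M+1)\sum_me^{NG(s_m)}.$$

The last step is Eq. (8), optimized over $\pi'$. This proves the finite bound in (i), and with it the asymptotic upper bound.

*Lower bound.* Fix $s$. Attach only the first $l$ out-vertices to uniformly random in-stubs, and attach $m$ extra out-vertices of degree one. Let $f_l(m)=\ln\mathbb E\,e^{\lambda N_{\rm MM}}$ for this graph. Let $\langle\cdot\rangle$ be the average reweighted by $e^{\lambda N_{\rm MM}}$.

Put $\nu=\lfloor\sqrt N\rfloor$, and suppose that at least $\nu$ in-stubs are unused. Let $\zeta$ be the fraction of them whose vertex is covered by every MM. A new out-vertex fails to enlarge the MM exactly when all its stubs land on such vertices. With $k=k_{l+1}$, Jensen's inequality gives

$$f_l(m+1)-f_l(m)=\ln z_1(\langle\zeta\rangle),\qquad f_{l+1}(m)-f_l(m)\ge\ln z_k(\langle\zeta\rangle)-O(1/\nu).$$

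Write $b_k=b_k(s)$ and $a_k=\ln z_k(s)-b_k\ln z_1(s)$. The convexity noted after Eq. (9) yields

$$f_{l+1}(m)-f_l(m)\ge a_k+b_k\,[f_l(m+1)-f_l(m)]-O(1/\nu).\tag{10}$$

Interpolate $f_l$ linearly and put $F_l(x)=\nu^{-1}\sum_{j=0}^{\nu-1}f_l(x+j)$. Inequality (10) is linear, so it holds for $F_l$. Since $f_l$ is $|\lambda|$-Lipschitz, the slope of $F_l$ changes by $O(1/\nu)$ over bounded distances. Hence
$$F_{l+1}(x)\ge a_k+F_l(x+b_k)-O(1/\nu).$$

Let $l^*$ be the last index with $\sum_{i>l^*}k_i\ge3\nu$. Apply the inequality along $x_l=\sum_{l<i\le l^*}b_{k_i}$. Because $b_k\le k$, at least $\nu$ stubs remain unused throughout. The omitted vertices carry $O(\nu)$ stubs, so
$$N\Lambda_N\ge\sum_ia_{k_i}+f_0(M\tau(s))-O(\sqrt N).$$
Appendix A shows that $f_0(M\tau)=NL(\tau)+o(N)$. Thus $\liminf\Lambda_N\ge G(s)$, which proves (i).

### D. Large matchings

Let $\lambda>0$. In Eq. (8) choose $\pi'\propto\rho/\kappa$. Then
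$$D(\rho\|\pi')-\sum_a\rho(a)\ln\kappa(a)=-\ln Z_e(\pi,\pi').$$
There are polynomially many $\rho$. Rounding an arbitrary $\pi$ to the grid changes $\Psi_\lambda$ by $O(1/J)$. Therefore

$$\limsup\Lambda_N\le\max_{\pi'}\Psi_\lambda(\pi,\pi')\quad\text{for every }\pi.\tag{11}$$

Two lemmas now complete the proof of (ii). The first is proved in Appendix B.

**Lemma 3.** *Some fixed point satisfies $\Psi_\lambda\le\liminf\Lambda_N$.*

**Lemma 4.** *At any fixed point, $\pi_-$ maximizes $\Psi_\lambda(\pi_+,\cdot)$. The maximizer is unique if $P_-(k)>0$ for some $k\ge2$.*

*Proof.* For a probability law $\pi$,
$$Z_k(\pi)=e^\lambda-\lambda\int_0^1e^{\lambda x}\pi([0,x])^k\,dx .$$
This is concave in $\pi$, strictly so if $k\ge2$. Extend $Z_k$ to positive measures as a homogeneous function of degree $k$. For $k\ge1$, the function $Z_k^{1/k}$ is concave on probability laws and homogeneous of degree one. So it is concave on all positive measures, and so is $\ln Z_k$.

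Since $\sum_kkP_-(k)=c$, the extended $\Psi_\lambda(\pi_+,\cdot)$ is invariant under scaling. We may thus restrict it to the affine slice on which $Z_e$ keeps its value at the fixed point. There it is concave, and strictly concave under the extra condition.

The derivative of $\sum_kP_-(k)\ln Z_k$ at $\pi_-$ in the direction $\delta_x$ is
$$c\sum_k\frac{Q_-(k)}{Z_k(\pi_-)}\,\mathbb E\,e^{\lambda\max(x,Y)}.$$
We have $\max(x,Y)=Y+(x+(1-Y)-1)_+$. So by Eq. (3) this derivative is proportional to $Z_e(\pi_+,\delta_x)$, and it vanishes along the slice. ∎

### E. The tails

We prove Theorem 2. Fix $\lambda>0$ and an optimal fixed point. By Eq. (11), the function $\lambda'\mapsto\max_{\pi'}\Psi_{\lambda'}(\pi_+,\pi')$ lies above $\Lambda$ and touches it at $\lambda$. Its maximizer at $\lambda$ is unique, so it is differentiable there. A convex function touched from above by a differentiable function is differentiable at the contact point. In the remaining case, where $P_-$ lives on $\{0,1\}$, the MM size is deterministic up to $o(N)$ and $\Lambda$ is linear.

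Exchanging the partners of two stubs changes $N_{\rm MM}$ by at most 2. The Azuma–Hoeffding bound then gives $0\le\Lambda_N(\lambda)-\lambda\,\mathbb EN_{\rm MM}/N\le C\lambda^2$. Hence $\Lambda$ is differentiable at 0.

Select one stub at each of $y_{\max}N-o(N)$ vertices on each side. These stubs are paired among themselves with probability at least $2^{-M}$. No matching exceeds $y_{\max}N+o(N)$, so $\Lambda'(\lambda)\to y_{\max}$ as $\lambda\to\infty$.

Chernoff's inequality gives the upper bound in Eq. (5). If $y=\Lambda'(\lambda)$, then $N_{\rm MM}/N\to y$ under the law reweighted by $e^{\lambda N_{\rm MM}}$, and undoing the reweighting gives the lower bound. The lower bound passes to limit points because $I$ is continuous on the closure of its domain. ∎

## IV. Results

### A. The typical network

Uniformly over pairs of laws,

$$\Psi_\lambda=\lambda\mathcal Y+\tfrac12\lambda^2\mathcal V+O(\lambda^3).\tag{12}$$

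Here $\mathcal Y$ and $\mathcal V$ are obtained from Eq. (2) by replacing each logarithmic moment generating function by the corresponding mean and variance. Theorem 1 implies

$$\Lambda(\lambda)/\lambda\le\max_{\pi'}\big[\Psi_\lambda(\pi,\pi')/\lambda\big].\tag{13}$$

For $\lambda>0$ this holds for every $\pi$. For $\lambda<0$ it holds with $\pi$ and $\pi'$ binary, by Eq. (A1).

At a fixed point for $\lambda=0$, the law $\pi_-$ maximizes $\mathcal Y(\pi_+,\cdot)$, uniquely under the condition of Lemma 4. The proof is the same, using $\mathbb E\max=1-\int\pi([0,x])^kdx$. Letting $\lambda\uparrow0$ in Theorem 1(i) and Eq. (13), we find

$$y_0=\min_s\max_t\mathcal Y(s,t),\qquad \mathcal Y(s,t)=2-g_+(s)-g_-(1-t)-ct(1-s),\tag{14}$$

with the minimum attained at a binary fixed point. This is the known typical value [4].

Each solution of Eq. (1) with $\alpha^\pm+\beta^\pm\le1$ gives a family of fixed points for $\lambda=0$, indexed by $\xi\in[0,1]$:

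$$
\begin{aligned}
\pi_+&=\beta^-\delta_0+(1-\alpha^--\beta^-)\,\delta_\xi+\alpha^-\delta_1,\\
\pi_-&=\beta^+\delta_0+(1-\alpha^+-\beta^+)\,\delta_{1-\xi}+\alpha^+\delta_1 .
\end{aligned}\tag{15}
$$

On this family $\mathcal Y=w+\xi n^++(1-\xi)n^-$. Its minimum over $\xi$ is the estimate of Ref. [2].

### B. Degree symmetry

Under degree symmetry all values of $\xi$ tie at first order in $\lambda$. The two tails break the tie differently.

**Theorem 3.** *Assume (A), with $P_+=P_-=P$ and $P(1)>0$. Suppose that Eq. (1) has a symmetric solution with $\alpha+\beta<1$ and $y_0=w+n$. Then there are constants $v_->v_+\ge0$ such that, as $N\to\infty$ and then $\delta\to0$,*

$$
\begin{aligned}
\mathbb P\big(N_{\rm MM}\le(y_0-\delta)N\big)&=\exp\{-N\delta^2/(2v_-+o(1))\},\\
\mathbb P\big(N_{\rm MM}\ge(y_0+\delta)N\big)&\le\exp\{-N\delta^2/(2v_++o(1))\}.
\end{aligned}
$$

*They satisfy*
$$2(v_--v_+)\ \ge\ \gamma:=n-\sum_kP(k)\big[(1-\alpha)^k-\beta^k\big]^2\ >\ 0 .$$

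*Proof.* Let $v_+$ be the value of $\mathcal V$ at $\xi=1/2$. Let $v_-$ be the largest value of $\mathcal V$ over the binary fixed points for $\lambda=0$ that have $\mathcal Y=y_0$. These include $\xi=0$ and $\xi=1$.

On the family (15), $\mathcal V$ is quadratic in $\xi$ and symmetric about $1/2$. With $d_k=(1-\alpha)^k-\beta^k$, its leading coefficient is
$$2\sum_kP(k)d_k(1-d_k)-2c\alpha(1-\alpha-\beta)=2\gamma .$$
Hence $v_-\ge v_++\gamma/2$. Appendix C proves $\gamma>0$.

Take $\pi$ in Eq. (13) from a fixed point with $\mathcal Y=y_0$. As $\lambda\to0$, the maximizing $\pi'$ tends to the unique maximizer of $\mathcal Y(\pi,\cdot)$. Equation (12) therefore gives

$$
\begin{aligned}
\Lambda(\lambda)&\le\lambda y_0+\tfrac12(v_++o(1))\lambda^2&&(\lambda\downarrow0),\\
\Lambda(\lambda)&\ge\lambda y_0+\tfrac12(v_--o(1))\lambda^2&&(\lambda\uparrow0).
\end{aligned}
$$

The first line gives $v_+\ge0$ by convexity, and it gives the bound on the upper tail.

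The second line is in fact an equality. Let $(s_\lambda,t_\lambda)$ be optimal binary fixed points, converging along a subsequence. Their limit is a fixed point for $\lambda=0$ with $\mathcal Y=y_0$. Equation (3) gives $\partial_t\mathcal Y(s_\lambda,t_\lambda)=O(\lambda)$, and the maximizer of the concave function $\mathcal Y(s_\lambda,\cdot)$ is within $o(1)$ of $t_\lambda$. By Eq. (14),

$$\mathcal Y(s_\lambda,t_\lambda)\ge y_0-o(|\lambda|).\tag{16}$$

With Eq. (12), this gives the reverse inequality.

By convexity, $\Lambda'(\lambda)=y_0+(v_-+o(1))\lambda$ as $\lambda\uparrow0$ through points of differentiability. Choose such a point $\lambda=-(1+o(1))\delta/v_-$ with $\Lambda'(\lambda)<y_0-\delta$. Theorem 2 and Chernoff's inequality give the lower tail. ∎

The hypotheses hold for Poisson degrees with $c>e$ [3,4]. The asymmetry is of the kind suggested by the prediction in Ref. [7].

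For a rational example, take $P(1)=3/10$ and $P(3)=7/10$. The binary fixed points for $\lambda=0$ have $s=3/7$, $(\sqrt{65}-4)/7$ and $5/7$, and only the outer two are optimal. Thus $\alpha=2/7$ and $\beta=3/7$, which give

$$y_0=\frac{234}{245},\qquad v_-=\frac{1658}{84035},\qquad v_+=\frac{1315}{84035}.$$

To leading order, the exponent of a surplus is at least 26% larger than that of an equal deficit.

The argument for Eq. (16) also applies to binary fixed points as $\lambda\downarrow0$. In this example they all have $\Psi_\lambda\ge\lambda y_0+\frac12(v_--o(1))\lambda^2$, which exceeds $\Lambda(\lambda)$. So binary laws do not suffice in Theorem 1(ii).

## V. Conclusion

Under assumption (A), we have found the limiting cumulant generating function of the MM size in a randomized directed network. It determines the whole upper tail. For a real network with $\Delta y<0$, Theorem 1(i) and Markov's inequality give a finite-size significance bound from the degree sequence alone. Under the conditions of Theorem 3, random wiring itself favors small deficits over equal surpluses, which is the sign that predominates in the data of Ref. [2].

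One case remains open. If $\Lambda$ has a corner at some $\lambda<0$, we have only an upper bound on the probability of MM fractions strictly between its two slopes.

## Appendix A: Auxiliary facts

*The function $L$.* Let $\lambda<0$, and define
$$R(t)=\sum_k\frac{Q_-(k)(1-t)^{k-1}}{z_k(1-t)},\qquad \chi(t)=\sum_k\frac{Q_-(k)\,te^\lambda}{z_k(1-t)}=t-(1-e^\lambda)\,t(1-t)R(t).$$
The function $\chi$ is an increasing bijection of $[0,1]$. The $t$-derivative of the bracket in Eq. (4) is $c[\chi(t)-\tau]/[t(1-t)]$, so its minimizer solves $\chi(t)=\tau$.

Adding $c$ times the binary entropy to $L$ gives a finite infimum of affine functions, so $L$ is continuous on $[0,1]$. It follows that $L$ and $G$ converge uniformly when the degree distributions converge as in (A).

*The value of $f_0$.* The bound $f_0(m)\le NL(m/M)+\ln(M+1)$ follows as in Eq. (8). For the reverse bound, choose $t$ with $\chi(t)=m/M$. Mark in-stubs independently with probability $t$, and reweight by $e^\lambda$ for each vertex that has a mark.

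The number of marks then has mean $m$ and, for bounded degrees, variance $O(N)$. So some value $m'=m+O(\sqrt N)$ has probability at least of order $N^{-1/2}$. Before reweighting, its probability was at most $e^{-MD(m'/M\|t)}$. This gives $f_0(m')\ge NL(m'/M)-O(\ln N)$. Since $f_0$ is Lipschitz and $L$ is continuous, $f_0(m)=NL(m/M)+o(N)$.

*Binary fixed points.* Put
$$\tilde t=tz_1(s)/Z_e=t-(1-e^\lambda)\,t(1-t)(1-s)/Z_e .$$
Then
$$G(s)=\min_t\big[\Psi_\lambda(s,t)+cD(\tau(s)\|\tilde t\,)\big].\tag{A1}$$
For binary pairs, Eq. (3) reads $\tau(s)=\tilde t$ and $R(t)=(1-s)/Z_e$. These equations imply $\chi(t)=\tau(s)$. Hence $G(s)=\Psi_\lambda(s,t)$ at every binary fixed point.

Conversely, set $t=\chi^{-1}(\tau(s))$ and $E(s)=(1-s)/Z_e-R(t)$. Every zero of the continuous function $E$ gives a fixed point. We have $E(1)\le0$, and $E(0)\ge0$ because $b_k\le k$.

If $Q_+(1)=1$, then $G$ is constant and any zero of $E$ will do. Otherwise, on $(0,1)$,
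$$G'(s)=c\,\tau'(s)\,[\operatorname{logit}\tau(s)-\operatorname{logit}\tilde t\,],$$
which has the sign of $E(s)$. So every maximizer of $G$, including one at an endpoint, is a zero of $E$.

*Unbounded degrees.* Split each vertex of degree above $d$ into vertices of degree one. This preserves $M$ and the uniform pairing. The proofs of the lower bounds do not use that $P_\pm$ have total mass one, so they apply to the split network.

By (A), splitting changes $N_{\rm MM}$ by at most $\varepsilon_dN$, where $\varepsilon_d\to0$. As $d\to\infty$, the functions $G$ and $\Psi_\lambda$ converge uniformly, and weak limits of fixed points are fixed points. Both lower bounds therefore pass to the limit.

*Simple graphs.* Let the degrees be bounded. Let $E_j$ be the contribution to $\mathbb E\,e^{\lambda N_{\rm MM}}$ from pairings with $j$ defects, meaning self-loops or surplus copies of an arc. For small $\varepsilon$ and $1\le j\le\varepsilon N$, at least $M/2$ exchanges of partners remove exactly one defect. Only $O(M)$ exchanges create one, so $E_j\le CE_{j-1}$.

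More than $\varepsilon N$ defects is superexponentially unlikely, because a pairing step with $r$ stubs left creates a defect with probability $O(1/r)$. Hence conditioning on simplicity does not change $\Lambda$.

## Appendix B: Proof of Lemma 3

We construct a biased random pairing and estimate its entropy. Let all degrees be at most $d$. Fix a small $T>0$ and put
$$S(x_1,\dots,x_k)=T\ln\Big(1+\sum_ie^{x_i/T}\Big).$$
For $k<d$, the map $1-S$ sends $[-1,1]^k$ into $[-1,1]$. It has Lipschitz constant $\eta=1-(1+de^{1/T})^{-1}<1$ in the maximum norm. It also satisfies

$$S(x_1,\dots,x_k)=S(x_2,\dots,x_k)+S\big(x_1-S(x_2,\dots,x_k)\big).\tag{B1}$$

Implied constants below may depend on $T$, $d$ and $\lambda$.

*Words.* Let $1/\varepsilon$ be a large integer. Put $\delta_1=1$ and $\delta_{j+1}=\eta\delta_j+\varepsilon$, and choose $h=O(\ln(1/\varepsilon))$ with $\delta_h=O(\varepsilon)$. A *word* is a sequence $0=a^0,a^1,\dots,a^h$ in $\varepsilon\mathbb Z\cap[-1,1]$ with $|a^j-a^{j-1}|\le\delta_j$. The logarithm of the number of words is $O(\ln^2\varepsilon)$. We write $\varepsilon'=\varepsilon\ln^2\varepsilon$.

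The *output* of words $a_2,\dots,a_k$ has as its $j$th entry, for $j\ge1$, the grid point nearest to $1-S(a_2^{j-1},\dots,a_k^{j-1})$. It is again a word. In numerical expressions a word stands for its last entry, so the output equals $1-S(a_2,\dots,a_k)+O(\varepsilon)$.

Define $Z_k^T$, $Z_e^T$ and $\Psi^T$ by using $S$ in place of the maximum and of the positive part. By Brouwer's theorem there are laws $\pi_\pm$ on words with

$$\pi_\mp(a)\propto\sum_k\frac{Q_\pm(k)}{Z_k^T(\pi_\pm)}\,\mathbb E_{\pi_\pm}\big[e^{\lambda S(a_2,\dots,a_k)};\ \text{output}=a\big].\tag{B2}$$

*The biased pairing.* Independently at each vertex, put words on its stubs with law $e^{\lambda S}\pi_\pm^{\otimes k}/Z_k^T$. The *type* of an out-stub is the pair consisting of its own word and the output of the other words at its vertex. For an in-stub we reverse the order of the pair.

By Eqs. (B1) and (B2), the limiting type frequencies on the two sides are $\mu_\pm=e^{O(\varepsilon)}\mu$, where
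$$\mu(a,a')=\pi_+(a)\,\pi_-(a')\,e^{\lambda S(a+a'-1)}/Z_e^T .$$
For each type, select as many stubs as possible, equally many on the two sides, and pair them uniformly. Then pair the leftover stubs uniformly. With probability tending to one, there are $O(\varepsilon N)$ leftover edges.

*Entropy.* Let $\mathsf H$ denote Shannon entropy, and let $\mathbb E^*$ denote expectation in this construction. Up to errors $o(N)$, we have

$$
\begin{aligned}
\mathsf H(\text{words})&=N\sum_{\pm,k}P_\pm(k)\ln Z_k^T(\pi_\pm)-\lambda\,\mathbb E^*\!\!\sum_{\text{vertices}}\!\!S-M\sum_\pm\mu_\pm(\ln\pi_\pm),\\
\mathsf H(\text{pairing}\mid\text{words})&\ge\ln M!-M\,\mathsf H(\mu)-O(\varepsilon'N),\\
\mathsf H(\text{words}\mid\text{pairing})&\le O(\varepsilon'N).
\end{aligned}
$$

The second line is the entropy bound for a multinomial coefficient. For the third, specify the leftover edges and their words. Every other word is the output at the opposite end of its edge, so all entries are determined by induction on $j$.

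Now expand
$$\mathsf H(\mu)=\ln Z^T_e-\lambda\,\mu\big(S(a+a'-1)\big)-\sum_\pm\mu(\ln\pi_\pm).$$
Since $\mu\le C\,\pi_+\otimes\pi_-$, we have $\mu(|\ln\pi_\pm|)=O(\ln^2\varepsilon)$. So the terms containing $\ln\pi_\pm$ cancel up to $O(\varepsilon'N)$. We obtain

$$\mathsf H(\text{pairing})-\ln M!\ge N\Psi^T-\lambda\,\mathbb E^*\mathcal B-O(\varepsilon'N)-o(N),\tag{B3}$$

where $\mathcal B=\sum_{\text{vertices}}S-\sum_{\text{edges }uv}S(a_u+a_v-1)$.

*The matching.* For a stub $u$, let $m_u=\partial S/\partial a_u$, evaluated at its vertex. These numbers sum to at most 1 at each vertex, and there $S\le\sum_um_ua_u+T\ln(k+1)$. Thus $m_{uv}=\min(m_u,m_v)$ is a fractional matching.

On an edge that is not leftover, Eq. (B1) shows that both $m_u$ and $m_v$ equal $S'(a_u+a_v-1)+O(\varepsilon)$. Since $S(x)\ge m_{uv}x$, we get
$$m_ua_u+m_va_v-S(a_u+a_v-1)\le m_{uv}+O(\varepsilon).$$
In a bipartite graph, a fractional matching has total weight at most $N_{\rm MM}$. Hence
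$$\mathbb E^*\mathcal B\le\mathbb E^*N_{\rm MM}+2TM+O(\varepsilon N)+o(N).$$

The Gibbs inequality gives $N\Lambda_N\ge\lambda\,\mathbb E^*N_{\rm MM}+\mathsf H(\text{pairing})-\ln M!$. Combining it with Eq. (B3),
$$\liminf\Lambda_N\ge\Psi^T(\pi_+,\pi_-)-2\lambda cT-O(\varepsilon').$$

Let $\varepsilon\to0$ and then $T\to0$, along subsequences on which the laws of the last entries converge weakly. The function $S$ tends uniformly to $\max(0,x_1,\dots,x_k)$. So Eq. (B2) becomes Eq. (3), the limiting laws live on $[0,1]$, and $\Psi^T\to\Psi_\lambda$. ∎

## Appendix C: Positivity of $\gamma$

Put $s_1=\beta$ and $s_2=1-\alpha$. Let $K$ have generating function $\hat g$. The hypotheses of Theorem 3 imply that $K$ is not constant and that $0<s_1<s_2<1$. Since $s_1$ minimizes $\max_t\mathcal Y(s,t)$, the second-derivative test gives
$$\hat g'(s_1)\,\hat g'(s_2)\le1,\qquad\text{and hence}\qquad \hat g'(s_1)\le1 .$$

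For $i\le j$, define on $[0,s_i(1-s_j)]$
$$\phi_{ij}(x)=\hat g(s_is_j+x)-\hat g(s_i)\hat g(s_j)=\operatorname{Cov}(s_i^K,s_j^K)+\sum_{r\ge1}\mathbb E\Big[\tbinom Kr(s_is_j)^{K-r}\Big]x^r .$$
These functions are positive, increasing and convex. By the Cauchy–Schwarz inequality, $d^2\le ab$ implies $\phi_{12}(d)^2\le\phi_{11}(a)\phi_{22}(b)$.

For $0<\theta\le1$, consider the system
$$a=\theta\phi_{22}(b),\qquad b=\theta\phi_{11}(a),\qquad d=\theta\phi_{12}(d).$$
For $\theta<1$, the second iterate of this map is a contraction. The solution is therefore unique, smooth in $\theta$, and reached by iteration from 0. In particular it satisfies $d^2\le ab$.

At $\theta=1$, a solution is $(a,b,d)=(\beta(1-\beta),\,\alpha(1-\alpha),\,\alpha\beta)$. It is the only one. Indeed, $\phi_{22}\circ\phi_{11}$ and $\phi_{12}$ are analytic with slope at most 1, so a second fixed point would make one of them the identity, whereas both are positive at 0. Hence $ab-d^2\to\alpha\beta(1-\alpha-\beta)>0$ as $\theta\to1$.

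Along the solution, put
$$H(\theta)=\int_0^a\phi_{11}+\int_0^b\phi_{22}-2\int_0^d\phi_{12}-\frac{ab-d^2}{\theta}.$$
This expression is stationary in $a,b,d$, so $H'(\theta)=(ab-d^2)/\theta^2$. The derivative is nonnegative, and positive near $\theta=1$. Finally $H(0+)=0$, while direct integration gives $H(1)=\gamma/c$. Thus $\gamma>0$. ∎
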